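# Inductionless Induction by Reflection

Claude

*Autonomous unpublished manuscript*

Inductionless induction proves a conjecture by placing it in a terminating rewrite system whose critical pairs are joinable. This test needs no induction rule. However, it fails on conjectures as simple as the commutativity of addition, whatever lemmas are added. The usual remedy is to change the test.

We keep the test and change the input. A universal sentence $\phi$ about primitive recursive functions is encoded by finitely many equations, which describe a checker for derivations of counterexamples. We show that these equations extend, with auxiliary symbols, to a consistent finite convergent rewrite system if and only if $\phi$ is true. They extend to such a system oriented by a lexicographic path order if and only if $\phi$ is provable by $\Sigma_2$-induction. In particular, there is a finite system, certified convergent by a path order and its critical pairs, whose consistency is unprovable in primitive recursive arithmetic.

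## 1 Introduction

Most approaches to automating induction add inference rules to a prover. Schoisswohl and Kovács [19] proposed to move induction into the input instead. They reflect the syntax of formulas into terms and replace the induction scheme by finitely many axioms. In their experiments, reasoning about reflected formulas worked well when the definitions were used as rewrite rules, and they suspect that the Knuth–Bendix order hinders it. This raises a basic question: how much induction can be moved into the input if the reasoner does nothing but rewrite, and how does the answer depend on the term order?

The classical way to do induction by rewriting is the *inductionless induction* of Musser [15] and of Huet and Hullot [12]; see [9] for a survey. One adds the conjecture and some lemmas to the definitions, and uses the test of Knuth and Bendix [14] to show that the result is consistent. Rewrite systems obtained by saturation are still used as consistency proofs today [13].

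In this form the method is incomplete. If a convergent system joins $x+y$ and $y+x$, their normal form is unchanged by swapping $x$ and $y$. It therefore contains neither variable, and all sums are equal. Later methods change the calculus, by restricting overlaps or admitting unorientable equations [3, 10, 18]. Bachmair's method [3] is refutationally complete, which means that it detects false conjectures. Bergstra and Tucker [6] give every finitely generated computable algebra a finite convergent specification with auxiliary symbols, but this captures only ground equations.

An upper bound on the power of the unchanged test is implicit in earlier work. Systems oriented by a lexicographic path order (LPO) have multiply recursive derivation lengths [22], and their termination is provable in $\mathbf{I\Sigma}_2$ [7]. Burel and Dowek [8] used the provability of completeness theorems in a similar way to limit resolution. Long reductions give no lower bound, however. Beckmann [4] showed that recursive defining equations without induction are provably consistent already in bounded arithmetic.

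We show that the upper bound is attained. Where [19] reflects formulas, we reflect derivations of a Horn program. The main device is a function symbol that runs the derivation checker backwards. It makes the critical pair test perform a case analysis on one hypothesis while leaving the others alone.

Our contributions are the following.

- We encode non-derivability in a Horn program by equations, and compile proofs by case analysis and lexicographic descent into LPO-oriented convergent systems (Sections 3.1–3.4).
- We show that the encoding of every true non-derivability statement has a consistent finite convergent extension (Section 3.5).
- We show that the encoding of a universal sentence about primitive recursive functions has an LPO-oriented such extension exactly when $\mathbf{I\Sigma}_2$ proves the sentence (Section 4).
- We obtain an independence result, and separate LPO from Knuth–Bendix orders with positive weights (Section 5).

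The LPO-oriented systems are computed from proofs. Our results concern what the test can certify, and make no claim about finding the auxiliary rules efficiently.

## 2 Preliminaries

We assume familiarity with term rewriting [2]. Terms are unsorted. A symbol is *defined* if it is the root of a left-hand side, and is a *constructor* otherwise. If all critical pairs are joinable, then every terminating term has a unique normal form. A terminating system with joinable critical pairs is *convergent*.

Let $E$ be a set of equations whose signature contains the constants $\mathsf{true}$ and $\mathsf{false}$. A *convergent extension* of $E$ is a finite convergent system, possibly over a larger signature, that joins the two sides of every equation of $E$ and leaves $\mathsf{true}$ and $\mathsf{false}$ irreducible. By $\mathrm{Con}(R)$ we denote the statement that these two constants are not convertible in $R$.

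An LPO makes every term greater than its proper subterms. Beyond this we need only the following criterion, which follows by induction on $t$.

> $(\star)$ We have $f(\vec l\,)>_{\mathrm{lpo}}t$ if all variables of $t$ occur in $\vec l$, no symbol of $t$ is above $f$ in the precedence, and for every subterm $f(\vec t\,)$ of $t$ the tuple $\vec t$ is lexicographically smaller than $\vec l$.

For tuples of equal length we write $\vec q\sqsubset\vec p$ if, at the first position where they differ, $q_i$ is a proper subterm of $p_i$. This relation is stable under substitution.

A *program* is a finite set of Horn clauses $A\Leftarrow B_1,\dots,B_n$, over function symbols that include a constant $0$. A *derivation* from a list of hypotheses is a finite tree of atoms. Each node is either a specified hypothesis or follows from its children by an instance of a clause. An atom is *derivable* if it has a derivation without hypotheses.

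$\mathbf{PRA}$ is primitive recursive arithmetic with first-order logic, and $\mathbf{I\Sigma}_2$ is arithmetic with induction for $\Sigma_2$ formulas [11]. We add the primitive recursive function symbols to $\mathbf{I\Sigma}_2$ by definitions. For $\alpha<\omega^\omega$ the fast-growing functions are given by

$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_{\beta+\omega^{j+1}}(x)=F_{\beta+\omega^j\cdot x}(x),$$

with indices in Cantor normal form. The relation $F_\alpha^i(x)=y$ is primitive recursive, and $\mathbf{PRA}$ proves its recursion clauses.

We use three published results.

**Fact 1** (Buchholz [7])**.** *If a finite system $R$ is oriented by an LPO, then $\mathbf{I\Sigma}_2$ proves that every term has a finite $R$-reduction tree.*

**Fact 2** ([16]; see also [11, 21])**.** *Every $\Pi_2$ theorem of $\mathbf{I\Sigma}_2$ is provable in $\mathbf{PRA}$ from the sentences "$F_\alpha$ is total", for $\alpha<\omega^\omega$.*

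**Fact 3** (Arts and Giesl [1])**.** *If $R$ is not terminating, there is an infinite sequence $t_1,t_2,\dots$ of terms with terminating proper subterms, such that the following holds for each $i$. There are a rule $l\to r$ and a substitution $\theta$ such that $t_i$ rewrites below the root to $l\theta$, and $t_{i+1}=u\theta$ for a subterm $u$ of $r$ with a defined root.*

## 3 Convergent extensions

### 3.1 Reflective encoding

Let $\Pi$ be a program with a nullary predicate $\mathsf{Bad}$. The conjecture to be encoded is that $\mathsf{Bad}$ is not derivable.

We treat predicates as function symbols, so that atoms are terms. A *claim* is a pair of terms $y{:}A$, read as "$y$ is a derivation of $A$". We call $y$ its *witness*. The binary symbols $\mathsf{todo}$ and $\mathsf{done}$ take a claim as their two arguments, witness first. Applied to a list of claims, they act on each member.

For a clause $r=(A\Leftarrow B_1,\dots,B_n)$ with variables $\vec u$, we take new symbols $\dot r,\hat r$ and new variables $y'_1,\dots,y'_n$, and put

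$$\vec w=(\vec u,y'_1,\dots,y'_n),\qquad a=\dot r(\vec w){:}A,\qquad b_i=y'_i{:}B_i .$$

**Definition 1** (Reflective encoding)**.** *The set $E_\Pi$ consists of the equations*

$$\mathsf{todo}(a)\approx\hat r(\vec w,\mathsf{todo}(\vec b)) \tag{C1}$$

$$\hat r(\vec w,\mathsf{done}(\vec b))\approx\mathsf{done}(a) \tag{C2}$$

*for every clause $r$, together with*

$$\mathsf{goal}(y,\mathsf{todo}(y{:}\mathsf{Bad}))\approx\mathsf{true},\qquad \mathsf{goal}(y,\mathsf{done}(y{:}\mathsf{Bad}))\approx\mathsf{false}.$$

Read from left to right, (C1) and (C2) check a derivation. The last two equations can be consistent only if no check of a derivation of $\mathsf{Bad}$ succeeds.

**Proposition 1** (Soundness)**.** *If $\mathsf{Bad}$ is derivable, then $E_\Pi$ entails $\mathsf{true}\approx\mathsf{false}$. This is provable in $\mathbf{PRA}$.*

*Proof.* By induction on a derivation of $A$, we construct a term $d$ and a reduction from $\mathsf{todo}(d{:}A)$ to $\mathsf{done}(d{:}A)$. The reduction applies (C1), then the reductions for the premises, then (C2). The construction is primitive recursive. For $A=\mathsf{Bad}$, the two goal equations give the result. □

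### 3.2 Lemma systems

We next describe the proofs that will be compiled. A *lemma* $\ell$ is a Horn clause $C\Leftarrow A_0,A_1,\dots,A_m$ together with a tuple of terms $\rho_\ell$, its *rank*. Its first premise is *selected*. A *case* of $\ell$ is a clause $r=(A\Leftarrow\vec B)$ of $\Pi$, renamed apart, such that $A$ and $A_0$ have a most general unifier $\sigma$. Let $\bot$ be a nullary predicate that heads no clause of $\Pi$.

**Definition 2** (Lemma system)**.** *A lemma system for $\Pi$ is a finite set of lemmas, with ranks of a common length, together with the following derivations. They may use both clauses of $\Pi$ and lemmas of the set.*

1. *For every case of every lemma, a derivation of $C\sigma$ from $\vec B\sigma,A_1\sigma,\dots,A_m\sigma$.*
2. *A derivation $D_\bot$ of $\bot$ from $\mathsf{Bad}$.*

*The system is descending if $\rho_{\ell'}\tau\sqsubset\rho_\ell\sigma$ for every lemma instance $\ell'\tau$ used in a case of $\ell$.*

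Let $\vec v$ list the variables of a lemma, including those of its rank. We assume that the derivation for a case contains only variables of $\vec v\sigma$ and $\vec u\sigma$, and that $D_\bot$ contains no variables. Any others can be replaced by $0$.

### 3.3 Signature and rules

The critical pair test examines every overlap. A rule that mentions two $\mathsf{todo}$ terms therefore forces a case analysis on both, whereas a lemma should analyse only its selected premise. To hide the other premises we introduce the rules

$$\mathsf{flip}(\mathsf{todo}(y{:}x))\to\mathsf{done}(y{:}x),\qquad \mathsf{flip}(\mathsf{done}(y{:}x))\to\mathsf{todo}(y{:}x),$$

$$\mathsf{flip}(\hat r(\vec w,\vec z))\to\hat r(\vec w,\mathsf{flip}(\vec z)).$$

Since $\mathsf{done}$ is a constructor, a flipped hypothesis has no overlaps, and a second flip restores it. The rules exploit a symmetry of the checker: exchanging $\mathsf{todo}$ and $\mathsf{done}$ turns (C1) into (C2) read backwards. As in reversible computation [5], this is possible because the checker discards no information.

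Fix a lemma system. We add symbols $\mathsf L,\mathsf G,\mathsf{out}$, and constructors $\mathsf S_\ell,\mathsf T_\ell,\mathsf U_\ell$ for each lemma. For a lemma $\ell$ we take new variables $y_0,\dots,y_m$, put $\vec x=(\vec v,y_0,\dots,y_m)$, and abbreviate

$$S\langle\vec x;\vec z\rangle=\mathsf L(\rho_\ell,\mathsf S_\ell(\vec x,\vec z)),\qquad T\langle\vec x;\vec z\rangle=\mathsf L(\rho_\ell,\mathsf T_\ell(\vec x,\vec z)),\qquad G\langle\vec x\rangle=\mathsf G(\rho_\ell,\mathsf U_\ell(\vec x)).$$

A substitution for $\vec x$ also acts on the rank. The claims of the lemma are $h_i=y_i{:}A_i$ and $c=G\langle\vec x\rangle{:}C$. We write $\vec h$ for $h_1,\dots,h_m$, without $h_0$.

**Reflecting derivations.** Let $D$ be a derivation whose hypotheses have been given witnesses, and let $\vec Z$ assign a term to each hypothesis. We define a claim $\ulcorner D\urcorner$ and a term $D[\vec Z]$ by recursion on $D$. The immediate subderivations are called $D_i$.

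- If $D$ is the $j$th hypothesis, then $\ulcorner D\urcorner$ is its claim and $D[\vec Z]=Z_j$.
- If $D$ ends in a clause instance $r\tau$, extend $\tau$ to the witness variables so that $b_i\tau=\ulcorner D_i\urcorner$. Then $\ulcorner D\urcorner=a\tau$ and
$$D[\vec Z]=\hat r(\vec w\tau,D_1[\vec Z],\dots,D_n[\vec Z]).$$
- If $D$ ends in a lemma instance $\ell\tau$, extend $\tau$ so that $h_i\tau=\ulcorner D_i\urcorner$. Then $\ulcorner D\urcorner=c\tau$ and
$$D[\vec Z]=S\langle\vec x\tau;\ \mathsf{flip}^2(D_0[\vec Z]),\ \mathsf{flip}(D_1[\vec Z]),\dots,\mathsf{flip}(D_m[\vec Z])\rangle .$$

In a case of $\ell$, we extend $\sigma$ by $y_0\mapsto\dot r(\vec w)\sigma$. It is then a most general unifier of $h_0$ and $a$, and all variables of $\vec w\sigma$ occur in $\vec x\sigma$. The hypotheses of the case receive the claims $\vec b\sigma,\vec h\sigma$. The hypothesis of $D_\bot$ receives the claim $y{:}\mathsf{Bad}$.

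**Definition 3** (Compiled system)**.** *The system $R$ contains (C1) and (C2), oriented from left to right, and the rules for $\mathsf{flip}$. For every lemma it contains*

$$S\langle\vec x;\mathsf{todo}(h_0),\mathsf{done}(\vec h)\rangle\to\mathsf{todo}(c) \tag{L1}$$

$$S\langle\vec x;\mathsf{done}(h_0),\vec z\rangle\to T\langle\vec x;\mathsf{flip}(\vec z)\rangle \tag{L2}$$

$$T\langle\vec x;\mathsf{done}(\vec h)\rangle\to\mathsf{done}(c) \tag{L3}$$

*For every case of that lemma, with clause $r$, unifier $\sigma$ and derivation $D$, it contains*

$$S\langle\vec x\sigma;\hat r(\vec w\sigma,\vec z\,'),\mathsf{done}(\vec h\sigma)\rangle\to\mathsf{flip}^2\big(D[\vec z\,',\mathsf{todo}(\vec h\sigma)]\big) \tag{L4}$$

$$T\langle\vec x\sigma;\vec z\rangle\to\mathsf{flip}^2\big(D[\mathsf{done}(\vec b\sigma),\vec z]\big) \tag{L5}$$

$$G\langle\vec x\sigma\rangle\to\text{the witness of }\ulcorner D\urcorner \tag{L6}$$

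*Here $\vec z$ and $\vec z\,'$ are new variables. Finally, $R$ contains*

$$\mathsf{goal}(y,z)\to\mathsf{out}(\mathsf{flip}^2(D_\bot[z])),$$

$$\mathsf{out}(\mathsf{todo}(y{:}\bot))\to\mathsf{true},\qquad \mathsf{out}(\mathsf{done}(y{:}\bot))\to\mathsf{false}.$$

### 3.4 Confluence and Termination

We write $D[\mathsf{todo}]$ for the term in which every hypothesis is assigned $\mathsf{todo}$ of its claim, and define $D[\mathsf{done}]$ likewise.

**Proposition 2.** *For every derivation $D$, both $\mathsf{flip}(D[\mathsf{todo}])$ and $D[\mathsf{done}]$ rewrite to $\mathsf{done}(\ulcorner D\urcorner)$. Consequently*

$$\mathsf{flip}^2(D[\mathsf{todo}])\to^*\mathsf{todo}(\ulcorner D\urcorner),\qquad \mathsf{flip}^2(D[\mathsf{done}])\to^*\mathsf{done}(\ulcorner D\urcorner). \tag{1}$$

*Proof.* We use induction on $D$. The case of a hypothesis is immediate.

Suppose $D$ ends in a clause. After moving $\mathsf{flip}$ through $\hat r$, both terms rewrite to $\hat r(\vec w\tau,\mathsf{done}(\vec b\tau))$ by the induction hypothesis. Then (C2) applies.

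Suppose $D$ ends in a lemma. The induction hypothesis and (L1) give

$$D[\mathsf{todo}]\to^*S\langle\vec x\tau;\mathsf{todo}(h_0\tau),\mathsf{done}(\vec h\tau)\rangle\to\mathsf{todo}(c\tau),$$

and one flip yields $\mathsf{done}(c\tau)$. In $D[\mathsf{done}]$ the selected argument rewrites to $\mathsf{done}(h_0\tau)$, so (L2) applies. The remaining arguments are then $\mathsf{flip}^2(D_i[\mathsf{done}])$, which rewrite to $\mathsf{done}(h_i\tau)$. Now (L3) yields $\mathsf{done}(c\tau)$. □

**Theorem 1** (Critical pairs)**.** *For every lemma system, all critical pairs of $R$ are joinable, $R$ joins every equation of $E_\Pi$, and $\mathsf{true}$ and $\mathsf{false}$ are irreducible.*

*Proof.* The last statement is clear. The equations (C1) and (C2) are rules of $R$, and the goal equations are joined by (1) and the rules for $\mathsf{out}$.

We list the overlaps. Below the root of a left-hand side, the only defined symbols are $\mathsf{todo}$ and the $\hat r$. They occur in the rules for $\mathsf{flip}$, in (L1), in (L4), and in one rule for $\mathsf{out}$. The last occurrence gives no overlap, because no clause has head $\bot$.

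At the root, rules of different lemmas have different constructors. Within a lemma, (L1), (L2) and the rules (L4) differ in the root of the selected argument. Two rules (L5), or two rules (L6), differ in the root $\dot r$ of $y_0\sigma$. The rules for $\mathsf{todo}$, $\hat r$, $\mathsf{flip}$, $\mathsf{goal}$ and $\mathsf{out}$ have no proper root overlaps. Five kinds of peak remain.

**(i) $\mathsf{flip}$ with (C1).** The peak is $\mathsf{flip}(\mathsf{todo}(a))$. One reduct is $\mathsf{done}(a)$. The other is
$$\mathsf{flip}(\hat r(\vec w,\mathsf{todo}(\vec b)))\to^*\hat r(\vec w,\mathsf{done}(\vec b))\to\mathsf{done}(a).$$

**(ii) $\mathsf{flip}$ with (C2).** The peak is $\mathsf{flip}(\hat r(\vec w,\mathsf{done}(\vec b)))$. Its reducts are $\hat r(\vec w,\mathsf{flip}(\mathsf{done}(\vec b)))$ and $\mathsf{flip}(\mathsf{done}(a))$. Both rewrite to $\hat r(\vec w,\mathsf{todo}(\vec b))$.

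**(iii) (L1) with (C1).** The overlap unifies $h_0$ with $a$, so it is a case of the lemma. One reduct is $\mathsf{todo}(c\sigma)$, which rewrites to $\mathsf{todo}(\ulcorner D\urcorner)$ by (L6). For the other, (L4) and (1) give
$$S\langle\vec x\sigma;\hat r(\vec w\sigma,\mathsf{todo}(\vec b\sigma)),\mathsf{done}(\vec h\sigma)\rangle\to\mathsf{flip}^2(D[\mathsf{todo}])\to^*\mathsf{todo}(\ulcorner D\urcorner).$$

**(iv) (L4) with (C2).** The overlap sets $\vec z\,'=\mathsf{done}(\vec b\sigma)$. One reduct is $\mathsf{flip}^2(D[\mathsf{done}(\vec b\sigma),\mathsf{todo}(\vec h\sigma)])$. Since $a\sigma=h_0\sigma$, the other is
$$S\langle\vec x\sigma;\mathsf{done}(h_0\sigma),\mathsf{done}(\vec h\sigma)\rangle .$$
By (L2) and the rules for $\mathsf{flip}$, it rewrites to $T\langle\vec x\sigma;\mathsf{todo}(\vec h\sigma)\rangle$. Then (L5) gives the first reduct.

**(v) (L3) with (L5).** The peak is $T\langle\vec x\sigma;\mathsf{done}(\vec h\sigma)\rangle$. Its reducts are $\mathsf{done}(c\sigma)$ and $\mathsf{flip}^2(D[\mathsf{done}])$. They rewrite to $\mathsf{done}(\ulcorner D\urcorner)$ by (L6) and (1), respectively. □

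Ranks played no part in this proof. They are needed only for termination.

**Theorem 2** (Orientation)**.** *If the lemma system is descending, then $R$ is oriented by an LPO. Hence it is a convergent extension of $E_\Pi$.*

*Proof.* Take a total precedence with

$$\mathsf{goal}>\mathsf{out}>\mathsf L>\mathsf G>\text{all }\mathsf S_\ell>\text{all }\mathsf T_\ell>\mathsf{flip}>\mathsf{todo}>\text{all }\hat r>\text{all other symbols}.$$

No right-hand side contains a new variable, or a symbol above the root of its left-hand side. By $(\star)$ it remains to check the recursive calls.

In (C1) and in the third rule for $\mathsf{flip}$, the first argument is replaced by a proper subterm. In (L2) the rank is unchanged, and the last argument decreases by $(\star)$, because $\mathsf S_\ell$ is above $\mathsf T_\ell$ and $\mathsf{flip}$. In (L4)–(L6), every subterm of the right-hand side with root $\mathsf L$ or $\mathsf G$ comes from a lemma instance $\ell'\tau$ in $D$. Its arguments begin with $\rho_{\ell'}\tau\sqsubset\rho_\ell\sigma$. □

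### 3.5 Completeness

If the termination argument is left unrestricted, every true conjecture can be certified.

**Theorem 3** (Completeness)**.** *$E_\Pi$ has a convergent extension if and only if $\mathsf{Bad}$ is not derivable in $\Pi$.*

*Proof.* One direction is Proposition 1. For the other, add a nullary predicate $\mathsf{All}$ with the clauses

$$\mathit{nil}=(\mathsf{All}\Leftarrow\ ),\qquad \mathit{push}_P=(\mathsf{All}\Leftarrow P(\vec u),\mathsf{All})$$

for every predicate $P$ of $\Pi$. A witness for $\mathsf{All}$ is thus a stack of claims. We take the following lemmas, with empty ranks:

$$\ell=(\bot\Leftarrow\mathsf{All},\mathsf{Bad}),\qquad \ell_P=(\bot\Leftarrow P(\vec v),\mathsf{All},\mathsf{Bad}).$$

Their cases are derived as follows. The last hypothesis $\mathsf{Bad}$ is always passed on unchanged.

- *Pop.* In the case $\mathit{push}_P$ of $\ell$, apply $\ell_P$.
- *Check.* In a case $r$ of $\ell_P$, push the premises of $r$ onto the stack and apply $\ell$.
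- *Restart.* In the case $\mathit{nil}$ of $\ell$, push the hypothesis $\mathsf{Bad}$ onto the empty stack and apply $\ell$.

The derivation $D_\bot$ uses $\mathit{nil}$ and $\ell$. By Theorem 1, it suffices to show that the compiled system terminates if $\mathsf{Bad}$ is not derivable.

Suppose it does not terminate, and take a sequence as in Fact 3. Its root symbols never increase in the precedence of Theorem 2, so they are eventually constant. The eventual root must have a recursive rule, so it is $\mathsf{todo}$, $\mathsf{flip}$, $\mathsf L$ or $\mathsf G$. In the first two cases, each first argument is a proper subterm of a reduct of the previous one. This cannot continue forever, because these arguments are terminating.

In the other two cases, each term carries values for the variables $\vec x$ of some lemma. These values are terminating, so by Theorem 1 they have unique normal forms. In our derivations a lemma is used only in the last step. The rules therefore match and build the values with constructors alone, and normalisation commutes with constructors. Hence the normalised values evolve by pops, checks and restarts. The only other step is (L2), which preserves the values and cannot occur twice in a row.

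Between restarts, pops and checks alternate. Each check reduces the total size of the witnesses of the pending claims. So there are infinitely many restarts. Between two of them, the claim for $\mathsf{Bad}$ and all claims arising from it are matched against clauses of $\Pi$, until none remains. This is a derivation of $\mathsf{Bad}$. Subterms foreign to $\Pi$ can be replaced by $0$. □

## 4 Induction by Confluence

The termination proof in Theorem 3 uses the truth of the conjecture. We now determine what can be certified when termination is checked by an LPO, so that the whole certificate is decidable.

### 4.1 Case proofs

We first give a convenient notation for descending systems. Reasoning about derivations by splitting and well-founded recursion is familiar from the meta-logic of Schürmann and Pfenning [20].

A *state* consists of a set $\Gamma$ of atoms, a goal atom $C$, and a tuple of terms $\mu$, its *measure*. A *case proof* of a clause $C_0\Leftarrow\Gamma_0$ with measure $\mu_0$ is a finite tree of states with root $(\Gamma_0,C_0,\mu_0)$. Each node has one of three forms.

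- *Leaf.* The goal belongs to $\Gamma$.
- *Forward step.* The child adds the head of a clause instance whose premises are in $\Gamma$. The clause may be a program clause or a previously proved clause. It may also be the root clause, under a substitution $\tau$ with $\mu_0\tau\sqsubset\mu$.
- *Split on an atom of $\Gamma$.* There is one child for each program clause, renamed apart, whose head unifies with the atom. The child adds the premises of that clause and applies a most general unifier to the whole state.

**Proposition 3.** *Suppose a finite sequence of case proofs ends with a proof of $\bot\Leftarrow\mathsf{Bad}$. Then the program, extended by a fact $\top$, has a descending lemma system.*

*Proof.* Add $\top$ to every state and begin each proof by splitting on it, so that every root is a split. Turn each split node $(\Gamma,C,\mu)$ into the lemma $C\Leftarrow\Gamma$, with the split atom selected. Its rank is $(j,\mu,e)$. Here $j$ is the numeral for the position of the proof in the sequence, and $e$ is the numeral for the height of the node. Measures are padded with $0$ to a common length.

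For a case of this lemma, first rederive the split atom by the program clause. Then follow the forward steps to the next leaf or split, and in the latter event apply the lemma of that split. Previously proved clauses have smaller $j$. The root clause has the same $j$ and a smaller measure. The next split has the same $j$ and measure, and smaller $e$. Finally, $D_\bot$ applies the root lemma of the last proof. □

### 4.2 Natural Numbers

We use a quantifier-free theory $\mathbf M$ of multiple recursion in the sense of Péter [17]. A *pattern* is a tuple $\vec p=(p_1,\dots,p_k)$ with $k\ge0$, in which each $p_i$ is $0$ or $\mathsf s(x_i)$. Starting from $0$ and $\mathsf s$, a new symbol $f$ is introduced by one equation

$$f(\vec p,\vec y)\approx t$$

for each pattern of some fixed length. The term $t$ is built from the variables on the left, earlier symbols, and possibly nested calls $f(\vec q,\vec t\,)$ with $\vec q\sqsubset\vec p$. This includes composition and primitive recursion.

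The axioms of $\mathbf M$ are these equations, $\mathsf s(x)\not\approx0$, and the injectivity of $\mathsf s$. Its theorems are quantifier-free formulas, read universally. They are closed under first-order consequence and under the following induction rule. Infer $\chi(\vec x,\vec y)$ if for every pattern $\vec p$ there is a theorem

$$\bigwedge_j\chi(\vec q_j,\vec t_j)\to\chi(\vec p,\vec y)\qquad\text{with all }\vec q_j\sqsubset\vec p. \tag{2}$$

**Proposition 4.** *Let $\chi$ be a quantifier-free formula over primitive recursive symbols. If $\mathbf{I\Sigma}_2\vdash\forall\vec x.\chi$, then $\chi$ is a theorem of $\mathbf M$.*

*Proof.* The theory $\mathbf M$ contains $\mathbf{PRA}$. Fix $k\geq 1$ and let $\vec n$ stand for the ordinal $\alpha=\omega^{k-1}n_1+\dots+n_k$. Define $f(\vec n,0,x)=x$. Writing $z$ for $f(\vec n,i,x)$, define

$$f(\vec n,\mathsf s(i),x)=\begin{cases}\mathsf s(z)&\text{if }\vec n=\vec0,\\ f(\vec m,b,\mathsf s(z),z)&\text{if }\vec n=(\vec m,\mathsf s(b)),\\ f(\vec m,b,z,\vec0,\mathsf s(0),z)&\text{if }\vec n=(\vec m,\mathsf s(b),0,\vec0).\end{cases}$$

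After splitting into patterns for $(\vec n,i)$, this is a definition of $\mathbf M$. Apply the induction rule to the primitive recursive relation "$F^i_\alpha(x)=f(\vec n,i,x)$", with the recursive calls as induction hypotheses. Its premises follow from the recursion clauses for $F$. Thus $\mathbf M$ entails the totality of every $F_\alpha$ with $\alpha<\omega^\omega$, and Fact 2 applies. □

**From formulas to programs.** We start with the clauses

$$\mathsf{Nat}(0),\qquad \mathsf{Nat}(\mathsf sx)\Leftarrow\mathsf{Nat}(x),\qquad \mathsf{Eq}(x,x),$$

$$\mathsf{Ne}(0,\mathsf sy),\qquad \mathsf{Ne}(\mathsf sx,0),\qquad \mathsf{Ne}(\mathsf sx,\mathsf sy)\Leftarrow\mathsf{Ne}(x,y).$$

Call a term a *call* if its root is a function symbol other than $0$ and $\mathsf s$. Give each call $u$ a variable $v_u$, and let $\bar t$ result from $t$ by replacing its maximal calls by their variables. For a term or formula $t$, let $\mathrm{ev}(t)$ list the atoms $\mathsf{Gr}_g(\bar u_1,\dots,\bar u_n,v_u)$ for all calls $u=g(u_1,\dots,u_n)$ in $t$. Each defining equation becomes the clause

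$$\mathsf{Gr}_f(\vec p,\vec y,\bar t)\Leftarrow\mathrm{ev}(t).$$

Let $\chi$ be a quantifier-free formula with variables $\vec x$. For every assignment of truth values to its equations that makes it false, we add

$$\mathsf{Fail}_\chi(\vec x)\Leftarrow\mathrm{ev}(\chi),\ \Delta .$$

Here $\Delta$ contains $\mathsf{Eq}(\bar t,\bar u)$ for each equation $t\approx u$ assigned true, and $\mathsf{Ne}(\bar t,\bar u)$ for each one assigned false.

For $\phi=\forall\vec x.\chi$, the program $\Pi_\phi$ consists of

$$\mathsf{Bad}\Leftarrow\mathsf{Nat}(\vec x),\mathsf{Fail}_\chi(\vec x)$$

and the clauses for all predicates on which this clause depends. We write $E_\phi$ for $E_{\Pi_\phi}$. This set depends only on $\phi$ and the definitions of its symbols.

Every clause is true under its intended reading, so $\mathsf{Bad}$ is derivable only if $\phi$ is false. Conversely, evaluating $\chi$ at a counterexample yields a derivation of $\mathsf{Bad}$. When the symbols of $\chi$ are primitive recursive, $\mathbf{PRA}$ proves this converse, with one induction for each recursive definition involved.

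**Theorem 4** (Simulation)**.** *If $\chi$ is a theorem of $\mathbf M$ and $\phi=\forall\vec x.\chi$, then $E_\phi$ has an LPO-oriented convergent extension. It can be computed from the proof of $\chi$.*

*Proof.* Extend $\Pi_\phi$ by the clauses above for all symbols and formulas in the proof, and by

$$\mathsf{Dec}(x,x),\qquad \mathsf{Dec}(x,y)\Leftarrow\mathsf{Ne}(x,y),\qquad \mathsf{Def}_f(\vec x)\Leftarrow\mathsf{Gr}_f(\vec x,v),\mathsf{Nat}(v).$$

The encoding of the larger program contains $E_\phi$. By Proposition 3 and Theorem 2, it suffices to give case proofs ending in $\bot\Leftarrow\mathsf{Bad}$. Note that splitting on $\mathsf{Eq}(t,u)$ unifies $t$ and $u$, or ends the branch if they are not unifiable.

**Step 1: basic clauses.** We prove the following clauses, treating function symbols in the order of their introduction.

(a) $\bot\Leftarrow\mathsf{Ne}(x,x)$, with measure $x$. Splitting leaves one child, with $x=\mathsf sx'$ and the hypothesis $\mathsf{Ne}(x',x')$. The root clause applies.

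(b) $\mathsf{Dec}(x,y)\Leftarrow\mathsf{Nat}(x),\mathsf{Nat}(y)$, with measure $x$. Split on both premises. If either number is $0$, forward steps suffice. Otherwise apply the root clause to the predecessors, split on the result, and finish by forward steps.

(c) $\mathsf{Def}_f(\vec x,\vec y)\Leftarrow\mathsf{Nat}(\vec x),\mathsf{Nat}(\vec y)$, with the recursion arguments $\vec x$ as measure. Split on $\mathsf{Nat}(\vec x)$ to obtain a pattern $\vec p$. Go through the calls of the corresponding right-hand side, innermost first. For each one, derive its $\mathsf{Def}$ atom and split on it, which provides a value and a $\mathsf{Nat}$ atom for that value. Calls of earlier symbols use earlier instances of (c). Calls of $f$ use the root clause, as $\vec q\sqsubset\vec p$ remains true when calls in $\vec q$ are replaced by values. Finish with the clauses for $\mathsf{Nat}$, $\mathsf{Gr}_f$ and $\mathsf{Def}_f$.

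(d) $\mathsf{Eq}(v,v')\Leftarrow\mathsf{Gr}_f(\vec x,\vec y,v),\mathsf{Gr}_f(\vec x,\vec y,v')$, with measure $\vec x$. Split on both premises. Distinct patterns do not unify, so we obtain two copies of the same list $\mathrm{ev}(t)$. Identify their value variables, innermost first, by deriving an $\mathsf{Eq}$ atom and splitting on it. As in (c), this uses earlier instances of (d) or the root clause. The goal becomes $\mathsf{Eq}(\bar t,\bar t)$.

**Step 2: evaluating a counterexample.** Suppose a state with goal $\bot$ contains $\mathsf{Fail}_\psi(\vec x\theta)$, where $\theta$ substitutes terms without calls. Suppose it also contains $\mathsf{Nat}(z)$ for every variable $z$ of $\psi\theta$. Let $X$ be a finite set of terms in these variables that is closed under subterms and contains the terms of $\psi\theta$.

Split on the $\mathsf{Fail}$ atom. Using (c), give each $t\in X$ a value $[t]$ without calls. Initially $[z]=z$ for variables, and later unifiers are applied to all values. We arrange that

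- $[0]=0$ and $[\mathsf st]=\mathsf s[t]$;
- the state contains $\mathsf{Nat}([t])$ for all $t\in X$;
- the state contains $\mathsf{Gr}_f([\vec t\,],[f(\vec t\,)])$ for all calls $f(\vec t\,)\in X$.

By (d), identify the value variables of $\mathrm{ev}(\psi)$ with the corresponding values, innermost first. Split on the $\mathsf{Eq}$ atoms of $\Delta$. For all $t,u\in X$, derive $\mathsf{Dec}([t],[u])$ by (b) and split on it.

Next, while two calls of the same symbol in $X$ have identical argument values but different values, apply (d) and split. Each such split ends the branch or reduces the number of variables, so this process stops. Finally, close by (a) every branch that contains an atom $\mathsf{Ne}(t,t)$.

In each remaining state, syntactic identity of values is a congruence on $X$. Since $X$ is closed under subterms, this congruence is induced by some structure and assignment. It has two further properties.

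1. It makes $\psi\theta$ false, since it agrees with $\Delta$.
2. If it makes an instance $\psi'\tau$ with terms in $X$ false, then $\mathsf{Fail}_{\psi'}([\vec x'\tau])$ follows by forward steps, where $\vec x'$ lists the variables of $\psi'$. Indeed, the graph atoms are present, identical values satisfy $\mathsf{Eq}$, and different values are related by $\mathsf{Ne}$.

**Step 3: theorems of $\mathbf M$.** By induction on the proof of a theorem $\psi$, we give a case proof of

$$\bot\Leftarrow\mathsf{Nat}(\vec x),\mathsf{Fail}_\psi(\vec x). \tag{3}$$

In every case we apply Step 2, with $X$ containing all terms of the formulas mentioned.

*Successor axioms.* Syntactic identity of values satisfies both axioms, so no state remains.

*A defining equation $f(\vec p,\vec y)\approx t$.* A remaining state contains $\mathsf{Ne}([f(\vec p,\vec y)],[t])$. The program gives $\mathsf{Gr}_f([\vec p],[\vec y],[t])$. Apply (d), split, and close by (a).

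*First-order consequence.* By Herbrand's theorem, $\psi$ follows from finitely many instances of earlier theorems, with its variables treated as constants. We may take these instances to contain no other variables. In a remaining state $\psi$ is false, so one of the instances is false. Property 2 and the earlier clause (3) give $\bot$.

*Induction.* We may assume that the induction variables occur in $\psi$, and that the premises (2) contain no variables beyond those of $\vec p,\vec y$. Take the induction variables as the measure and split on their $\mathsf{Nat}$ atoms. The measure becomes a pattern $\vec p$. Apply Step 2 to $\psi(\vec p,\vec y)$.

In a remaining state, either the premise (2) is false or some $\psi(\vec q_j,\vec t_j)$ is false. In the first case, use property 2 and clause (3) for the premise. In the second case, use property 2 and the root clause. This is allowed because the current measure is $[\vec p]$, and $\vec q_j\sqsubset\vec p$ implies $[\vec q_j]\sqsubset[\vec p]$ for a pattern $\vec p$.

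This proves (3) for $\chi$. Splitting on $\mathsf{Bad}$ and applying (3) proves $\bot\Leftarrow\mathsf{Bad}$. □

We can now state the main result.

**Theorem 5** (Strength of the Knuth–Bendix test)**.** *Let $\phi$ be a universal sentence over primitive recursive function symbols.*

1. *$E_\phi$ has a convergent extension if and only if $\phi$ is true.*
2. *$E_\phi$ has an LPO-oriented convergent extension if and only if $\mathbf{I\Sigma}_2\vdash\phi$.*

*Proof.* Part 1 is Theorem 3 for $\Pi_\phi$. The "if" direction of part 2 follows from Proposition 4 and Theorem 4.

For the converse, let $R$ be any LPO-oriented convergent extension of $E_\phi$. Finitely many reductions join its critical pairs and the equations of $E_\phi$, and $\mathbf{PRA}$ verifies them. The critical pair lemma is a primitive recursive construction on terms. Thus $\mathbf{PRA}$ proves that $R$ is locally confluent. By Proposition 1 we also have

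$$\mathbf{PRA}\vdash\mathrm{Con}(R)\to\phi. \tag{4}$$

Now reason in $\mathbf{I\Sigma}_2$. By Fact 1, every term has a finite reduction tree. Newman's argument, as an induction on heights within that tree, shows that the term has a unique normal form. By $\Sigma_1$-induction on the length of a conversion, convertible terms have the same normal form. Hence $\mathrm{Con}(R)$ holds, and (4) gives $\phi$. □

### 4.3 Arbitrary datatypes

Theorems 1–3 already hold for programs over arbitrary constructors. Theorem 4 extends to finitely many inhabited free datatypes, where the constructor arguments of each datatype belong to it or to an earlier one.

A pattern component is now a constructor applied to new variables. The successor axioms become disjointness and injectivity of constructors. The predicate $\mathsf{Nat}$ is replaced by one predicate for each datatype, with one clause for each constructor. The clauses for $\mathsf{Ne}$ are

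$$\mathsf{Ne}(c(\vec x),d(\vec y))\quad\text{for }c\ne d,\qquad\qquad \mathsf{Ne}(c(\vec x),c(\vec y))\Leftarrow\mathsf{Ne}(x_i,y_i).$$

In (a) there is one child for each constructor argument. Clause (b) is proved for each datatype in turn, by comparing the arguments one at a time. In Step 2 we put $[c(\vec t\,)]=c([\vec t\,])$. The rest of the proof is unchanged. Thus quantifier-free proofs by structural induction, about structurally recursive functions on such datatypes, also compile into LPO-oriented convergent systems.

## 5 Consequences

The termination of an LPO-oriented system can be unprovable in $\mathbf{PRA}$ merely because its reductions are long, as for the Ackermann function. Theorem 5 shows that even the $\Pi_1$ statement $\mathrm{Con}(R)$ can be unprovable.

**Corollary 1.** *There is a finite LPO-oriented system $R$ with joinable critical pairs, and with two irreducible constants, such that $\mathbf{PRA}$ does not prove that these constants are not convertible.*

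*Proof.* Let $\phi$ state the consistency of $\mathbf{PRA}$. It is provable in $\mathbf{I\Sigma}_2$ [11], so Theorem 5 gives an LPO-oriented convergent extension $R$ of $E_\phi$. By (4) and Gödel's second incompleteness theorem, $\mathbf{PRA}\nvdash\mathrm{Con}(R)$. □

The choice of term order therefore affects what can be proved, even when arbitrary auxiliary symbols and rules are allowed.

**Corollary 2.** *There is a finite set of equations that has an LPO-oriented convergent extension, but has none oriented by a Knuth–Bendix order with positive integer weights.*

*Proof.* Take $E_\phi$ from Corollary 1, and suppose $R$ is a convergent extension oriented by such an order. Rewriting increases no weight and introduces no variable. The reducts of a term therefore lie in a finite set of primitive recursively bounded size, and no term repeats in a reduction. So $\mathbf{PRA}$ proves that reduction trees are finite. The argument for Theorem 5 then gives $\mathbf{PRA}\vdash\phi$, a contradiction. □

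## 6 Conclusion

After derivations are reflected into terms, the critical pair test can carry out the case analysis of an inductive proof, while the termination order supplies its well-foundedness. For universal sentences about primitive recursive functions, the encoding has a convergent extension exactly when the sentence is true. With lexicographic path orders, the test certifies exactly the theorems of $\mathbf{I\Sigma}_2$.

The compiled systems are large, and we have not implemented the construction. Two theoretical questions also remain. We do not know whether multiset path orders give exactly $\mathbf{PRA}$, since our rules rely on lexicographic comparison. Nor do we know whether ordered rewriting with ground joinability goes beyond $\mathbf{I\Sigma}_2$.
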